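# Removing the Logarithm From Correlation-Aware Sparse Support Recovery

Claude

*Autonomous unpublished manuscript*

***Abstract*—The exact covariance of $M$ sensors can locate on the order of $M^2$ uncorrelated sources. With an estimated covariance, the guarantee of Pal and Vaidyanathan covers $O(M)$ sources. For $N=M^\beta$ candidates, $\beta>2$, later guarantees with an explicit number of snapshots cover $O(M^2/\ln^2M)$. This paper removes the logarithmic loss. One fixed matrix is shown to recover every support of size up to $(1/4-\varepsilon)M^2$, essentially the Kruskal rank limit, from polynomially many snapshots. A second, tree-structured matrix recovers every support of size $cM^2$ in polynomial time from the covariance of quasi-polynomially many snapshots. Finally, the exact limit is found when the matrix may be drawn independently of the sources. With $M^\lambda$ snapshots and unknown powers in a fixed range, it is the fraction $1-\exp(-\frac{\lambda-2}{2(\beta-2)})$ of $M(M+1)/2$. A nearly linear time decoder attains this limit, and no matrix or decoder exceeds it.**

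***Index Terms*—Correlation, joint support recovery, Khatri-Rao product, Kruskal rank, multiple measurement vector, sample complexity.**

## I. Introduction

MANY problems in array processing, spectrum sensing and random access ask which of $N$ possible sources are active, given only $M\ll N$ sensors. In the Multiple Measurement Vector (MMV) model one observes $L$ snapshots $\mathbf y[l]=\mathbf A\mathbf x[l]$, where the vectors $\mathbf x[l]$ share a support $S_0$. Pal and Vaidyanathan [1] observed that, for uncorrelated sources, the covariance of $\mathbf y[l]$ supplies

$$d=M(M+1)/2$$

linear equations in the source powers. For a generic real $\mathbf A$, the exact covariance therefore determines every support of size up to $d/2$. Their main finite sample result [1, Theorem 9] reaches only about $M/2$, and they left guarantees of order $M^2$ open.

In this paper we recover a constant fraction of $d$ sources among polynomially many candidates, with explicit bounds on $L$. We also determine how many snapshots this requires.

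### A. Paper Outline

Section II states the model and reviews earlier work. Sections III and IV recover all supports with one matrix, first by exhaustive search and then in polynomial time. Section V finds the exact tradeoff between support size and snapshots. The longer proofs are in the Appendix.

### Notation

The norm $\|\cdot\|$ is Euclidean for vectors and is the operator norm for linear maps. Matrices viewed as vectors carry the Frobenius norm $\|\cdot\|_F$. The matrix $\mathbf A_S$ consists of the columns $\mathbf a_i$, $i\in S$. Limits refer to $M\to\infty$, and $M$ is always assumed large. The constants $c,C>0$ may change between lines and depend only on parameters that are held fixed.

## II. Background and Problem Formulation

### A. Signal Model and Review of the Existing Guarantee

We observe independent snapshots

$$\mathbf y[l]=\mathbf A\mathbf x[l]+\mathbf n[l],\qquad \mathbf x[l]\sim\mathcal N(\mathbf 0,\operatorname{diag}\mathbf p),\quad 1\le l\le L, \tag{1}$$

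where $\mathbf A\in\mathbb R^{M\times N}$ is known and $N=M^{\beta+o(1)}$ for a fixed $\beta>2$. The unknown $\mathbf p$ belongs to $\mathcal P_K$, the set of vectors with at most $K$ nonzero entries, each in $[1,\kappa]$. Here $\kappa\ge2$ is the dynamic range. The noise is independent $\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ with known $\sigma^2\in[0,\kappa M]$. The model of [1] is the case $\sigma=0$. A decoder succeeds if it returns exactly $S_0=\operatorname{Supp}(\mathbf p)$. Write

$$\mathbf R=\sigma^2\mathbf I+\sum_ip_i\mathbf a_i\mathbf a_i^T,\qquad \hat{\mathbf R}=\frac1L\sum_l\mathbf y[l]\mathbf y[l]^T .$$

Running times count arithmetic operations after $\hat{\mathbf R}$ has been formed.

For unit-norm columns of coherence $\mu$, Theorem 9 of [1] states that a nonnegative LASSO fails with probability exponentially small in $L$ if $|S_0|<\frac12(1+\mu^{-2})$. By the Welch bound, this condition forces $|S_0|\le(\frac12+o(1))M$.

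We use two standard facts.

1) (F1) *Bernstein's inequality* [16]. Let $I$ be a set of rows and $0<u\le1$. Except with probability $2M^2e^{-cLu^2}$, all entries of $\hat{\mathbf R}-\mathbf R$ in $I\times I$ have modulus at most $u\max_{j\in I}R_{jj}$. For unit-norm columns and $K\le d$ we have $R_{jj}\le\kappa M^2$, so
$$\Pr(\|\hat{\mathbf R}-\mathbf R\|_F>\delta)\le2M^2\exp\left(-\frac{cL\delta^2}{\kappa^2M^6}\right),\qquad 0<\delta\le1. \tag{2}$$

2) (F2) *Gaussian singular values* [17]. For $k\le n$, the singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+u$ of $\sqrt n$, except with probability $2e^{-u^2/2}$.

### B. Relation to Past Work

The closest result is due to Fengler, Haghighatshoar, Jung and Caire [2]. For random complex columns, they recover supports of size $cM^2/\ln^2(eN/M^2)$ by nonnegative least squares or constrained maximum likelihood. This is of order $M^2$ when $N=O(M^2)$, but of order $M^2/\ln^2M$ in our regime. The scaling laws of Gao et al. [3] concern the same range.

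Koochakzadeh, Qiao and Pal [4] and Khanna and Murthy [5] prove exponential decay in $L$ for supports of order $M^2$. Their rates depend on properties of the Khatri-Rao product $\mathbf A\odot\mathbf A$. To our knowledge, inverse polynomial rates were not available when $K\asymp M^2$ and $\beta>2$. Ramesh, Murthy and Tyagi [6] find the sample complexity of a different model, with a fresh matrix for every snapshot.

Several of our tools have known origins.

- Treating concentrated and spread vectors separately is due to Rudelson and Vershynin [7]. Least singular values of Khatri-Rao products are bounded in [8], and in [9] by nets over spread vectors. The failure probabilities stated there are too large for a union over all supports.
- Searching a binary tree for nonzero masses is standard in streaming algorithms [10]. Our use of several hash functions is a form of list recovery [11].
- Exponential power shaping with successive decoding was used in linear models by Fletcher, Rangan and Goyal [12] and by Joseph and Barron [13]. Our treatment of false selections extends an argument of Tropp and Gilbert [14].
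- The converse uses the familiar device of selecting columns by maximizing a determinant (see [15]).

### C. Comments on the Contributions

The table compares the guarantees when $\kappa$ is polynomial in $M$.

| Result | Support size | Snapshots | Decoder | One matrix for all $\mathbf p$ |
|---|---|---|---|---|
| [1] | $O(M)$ | polynomial | convex | yes |
| [2] | $cM^2/\ln^2M$ | polynomial | convex | yes |
| Theorem 1 | $(\frac14-\varepsilon)M^2$ | polynomial | exhaustive | yes |
| Theorem 2 | $cM^2$ | $M^{O(\ln M)}$ | polynomial time | yes |
| Theorem 3 | $(\frac12-\varepsilon)M^2$ | polynomial, optimal exponent | nearly linear time | no |

Theorems 1 and 2 have the form of [1, Theorem 9]: the matrix is fixed, the support is arbitrary, and the error decays exponentially in $L$. Our positive results concern specific matrices, and our decoders are not the LASSO.

## III. The Khatri-Rao Product, and Recovery of Every Support

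We first record a net argument that will be used several times.

*Lemma 1:* Fix $a,\gamma>0$. Let $\mathcal X$ be a set of unit vectors contained in a union of at most $M^{ar}$ subspaces, each of dimension at most $(1-\gamma)r$. Let $\Phi$ be a random linear map with $\Pr(\|\Phi\mathbf x\|\le\delta)\le(M^a\delta)^r$ for all $\mathbf x\in\mathcal X$ and $\delta>0$. Then, for $C=(3a+4)/\gamma$,
$$\Pr\Big(\|\Phi\|\le M^a\text{ and }\inf_{\mathcal X}\|\Phi\mathbf x\|<M^{-C}\Big)\le M^{-r}.$$
♦

*Proof:* Put $\delta=M^{-C}$. The set $\mathcal X$ contains a $\delta M^{-a}$-net with at most $M^{ar}(3M^a/\delta)^{(1-\gamma)r}$ points. On the stated event, some net point has $\|\Phi\mathbf x\|\le2\delta$. This has probability at most $(6M^{3a}\delta^\gamma)^r\le M^{-r}$. ■

The next lemma is a quantitative form of the Kruskal rank theorem [1, Theorem 4].

*Lemma 2:* Fix $\gamma\in(0,1)$, and let $\mathbf g_1,\dots,\mathbf g_N$ be independent $\mathcal N(\mathbf 0,\mathbf I_M)$ vectors. There is $C=C(\beta,\gamma)$ such that, with probability $1-o(1)$,
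$$\Big\|\sum_ix_i\mathbf g_i\mathbf g_i^T\Big\|_F\ge M^{-C}\|\mathbf x\|\quad\text{whenever }\|\mathbf x\|_0\le(1-\gamma)d. \tag{3}$$
♦

*Proof:* See Appendix A. ■

*Theorem 1:* Fix $0<\alpha<1/2$. Draw the columns of $\mathbf A$ independently and uniformly from the unit sphere. With probability $1-o(1)$, this matrix admits a decoder whose error probability, for every $\kappa$, every $L$ and every $\mathbf p\in\mathcal P_{\alpha d}$, is at most
$$2M^2\exp\left(-\frac{L}{\kappa^2M^{C}}\right),\qquad C=C(\alpha,\beta).$$
♦

*Proof:* Write $\mathbf a_i=\mathbf g_i/\|\mathbf g_i\|$ and take $\gamma=1-2\alpha$. With probability $1-o(1)$ all $\|\mathbf g_i\|^2\le2M$, so (3) holds for the $\mathbf a_i$ with a larger $C$. Let $\hat{\mathbf p}$ minimize $\|\hat{\mathbf R}-\sigma^2\mathbf I-\sum_ix_i\mathbf a_i\mathbf a_i^T\|_F$ over $\|\mathbf x\|_0\le\alpha d$, and return $\{i:\hat p_i>1/2\}$. Since $\mathbf p$ is feasible, (3) gives
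$$\|\hat{\mathbf p}-\mathbf p\|\le2M^C\|\hat{\mathbf R}-\mathbf R\|_F .$$
Now apply (2) with $\delta=M^{-C}/5$. ■

## IV. Recovery of Every Support in Polynomial Time

To avoid exhaustive search, we encode successive bits of each index at successively finer scales. The decoder then has only $O(K)$ candidates at each scale.

### A. The Measurement Matrix

Let $D=\lceil2\beta\rceil+1$ and $T=\lceil\log_2N\rceil$. Let $m$ be the largest multiple of 4 with $(2D+1)m<M$. A *forest* consists of $n_0=\lceil m^{3/2}\rceil$ complete binary trees of depth $T$, together with the following independent data:

1) a vector $\mathbf u_h\sim\mathcal N(\mathbf 0,\mathbf I_m)$ for each tree $h$;
2) a vector $\mathbf g_\omega\sim\mathcal N(\mathbf 0,\mathbf I_m)$ for each node $\omega$;
3) a uniformly chosen tree $h(i)$ for each index $i$.

Index $i$ sits at the leaf of tree $h(i)$ named by the binary digits of $i-1$. Write $h(\omega)$ for the tree containing $\omega$. If $\omega_0,\dots,\omega_t=\omega$ is the path from the root to $\omega$, put
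$$\mathbf v_\omega=\sum_{s=0}^t\eta^s\mathbf g_{\omega_s},$$
where $\eta\in(0,\frac12]$ is chosen below. Let $\mathbf v_i$ be this vector at the leaf of $i$.

Draw $D$ independent forests, and independent vectors $\mathbf f_i\sim\mathcal N(\mathbf 0,\mathbf I_m)$. To form $\mathbf a_i$, stack $\mathbf f_i$ and the $D$ pairs $(\mathbf u_{h(i)},\mathbf v_i)$, and multiply by $M^{-2}$. With probability $1-o(1)$, all the $\mathbf u_h,\mathbf g_\omega,\mathbf f_i$ have norm at most $M$. The stacked vector then has norm below 1, and we use the remaining rows to make it unit-norm. Each forest contributes to $M^4\mathbf R$ the off-diagonal block
$$\mathbf Z=\sum_ip_i\mathbf u_{h(i)}\mathbf v_i^T .$$

Call a pair $(E,V)$ *admissible at depth $t$* if:

- $E$ is a set of at most $m/4$ trees;
- $V$ is a set of at most $m^2/8$ nodes of depth $t$, none of them in a tree of $E$;
- each tree contains at most $m/2$ nodes of $V$.

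Let $\mathbf\Pi_E$ project onto the orthogonal complement of $\{\mathbf u_h:h\in E\}$.

*Lemma 3:* There is $C_1=C_1(\beta)$ such that, for each choice of $\eta$, with probability $1-o(1)$ uniformly in $\eta$,
$$\Big\|\mathbf\Pi_E\sum_{\omega\in V}x_\omega\mathbf u_{h(\omega)}\mathbf v_\omega^T\Big\|_F\ge M^{-C_1}\eta^t\|\mathbf x\|$$
for all $t$, all pairs admissible at depth $t$, and all $\mathbf x$. ♦

*Proof:* See Appendix B. ■

Because $C_1$ does not depend on $\eta$, we may now set $\eta=M^{-C_1-5}/\kappa$.

### B. The Decoder and Its Analysis

*Theorem 2:* There are $c,C>0$, depending only on $\beta$, such that the following holds for each $\kappa$. With probability $1-o(1)$, the above matrix admits a polynomial time decoder whose error probability, for every $L$ and every $\mathbf p\in\mathcal P_{cM^2}$, is at most
$$2M^2\exp\left(-\frac{L}{(\kappa M)^{C\ln M}}\right).$$
♦

*Proof:* Take $K=m^2/16$, and assume that Lemma 3 holds for every forest. Consider one forest, and suppose that the block $\hat{\mathbf Z}$ of $M^4\hat{\mathbf R}$ satisfies $\|\hat{\mathbf Z}-\mathbf Z\|_F\le M^{-C_1-1}\eta^T$. The *mass* $p_\omega$ of a node is the total power below it. It is either zero or at least 1.

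At depth $t$ the decoder holds an admissible pair $(E,V)$ such that $V$ contains every node of depth $t$ and positive mass outside the trees of $E$. Initially $E$ is empty and $V$ is the set of roots. Replacing each $\mathbf v_i$ by the vector of its ancestor at depth $t$ changes $\mathbf Z$ by at most $2\kappa M^4\eta^{t+1}$. Hence
$$\Big\|\mathbf\Pi_E\Big(\hat{\mathbf Z}-\sum_{\omega\in V}p_\omega\mathbf u_{h(\omega)}\mathbf v_\omega^T\Big)\Big\|_F\le3M^{-C_1-1}\eta^t .$$
By Lemma 3, least squares estimates these masses within $3/M$. Thresholding at $1/2$ identifies the positive ones exactly.

The decoder now adds to $E$ every tree with more than $m/4$ positive nodes. It replaces $V$ by the children of the positive nodes in the other trees. Each tree of $E$ contains more than $m/4$ sources, so $|E|\le4K/m=m/4$. Also $|V|\le2K=m^2/8$, with at most $m/2$ nodes per tree. The invariant is therefore preserved. At depth $T$, all sources outside the trees of $E$ have been found.

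Run this procedure on every forest, obtaining sets $E_1,\dots,E_D$. A source can be missed only if its tree lies in $E_j$ for every $j$. For fixed sets $E_j$ of size at most $m/4$, each index has this property independently, with probability at most $m^{-D/2}\le1/N$. The probability that $n_0$ indices have it is at most $1/n_0!$. There are only $e^{O(m\ln m)}$ choices of the sets. Thus, with probability $1-o(1)$, every choice leaves fewer than $n_0$ such indices.

The decoder lists these indices together with the sources already found. The list contains $S_0$ and has at most $m^2/8$ elements. By Lemma 2 in dimension $m$, applied to the $\mathbf f_i$, least squares on this list and on the first diagonal block of $\hat{\mathbf R}-\sigma^2\mathbf I$ has error at most $M^C\|\hat{\mathbf R}-\mathbf R\|_F$. A final threshold at $1/2$ returns $S_0$ when this error is below $1/2$.

All steps succeed, simultaneously for all $\mathbf p\in\mathcal P_K$, whenever $\|\hat{\mathbf R}-\mathbf R\|_F\le M^{-C}\eta^T=(\kappa M)^{-O(\ln M)}$. The error bound follows from (2). The decoder solves $O(\ln M)$ least squares problems with $O(M^2)$ equations and unknowns, and scans the indices once. ■

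## V. The Exact Tradeoff Between Support Size and Snapshots

We now allow $\mathbf A$ to be drawn independently of $\mathbf p$. Let $\kappa=M^{\nu+o(1)}$ and $L=M^{\lambda+o(1)}$, with $\nu\ge0$ and $\lambda>2+2\nu$. Define
$$\ell=\ln\frac Nd,\qquad \alpha^*=1-\exp\left(-\frac{\lambda-2-2\nu}{2(\beta-2)}\right). \tag{4}$$

### A. A Matrix and Decoder That Attain the Limit

Given $0<\alpha<\alpha^*$, fix constants $\alpha<\alpha_1<\alpha^*$ and $\alpha/\alpha_1<q<q'<1$. Put
$$b=\lceil\ln^3M\rceil,\qquad\Theta=\ell\ln\frac1{1-\alpha_1},\qquad\zeta=\sqrt{2\ell/q'} .$$
Divide the first $M-1$ rows into consecutive groups of size $b$, ignoring any remainder. A *cell* is a pair $(h,Q)$ consisting of a row $h$ and a later group $Q$. There are $n_c=(1-o(1))d/b$ cells.

For each $i$, independently draw a uniform cell $(h,Q)$, a vector $\mathbf g_i\sim\mathcal N(\mathbf 0,\mathbf I_b)$, and a number $\theta_i$ with density $e^{-\theta/\ell}/(\alpha_1\ell)$ on $[0,\Theta]$. Column $i$ equals $1/2$ in row $h$ and $e^{-\theta_i}\mathbf g_i/(4\sqrt b)$ on $Q$. Its last entry makes it unit-norm, and its other entries vanish. If some $\|\mathbf g_i\|>2\sqrt b$, use any unit-norm matrix and count an error.

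Only the columns assigned to $(h,Q)$ contribute to $\mathbf R_{Q,h}$. If $S$ is the set of active indices in this cell, then
$$\mathbf z:=8\sqrt b\,\hat{\mathbf R}_{Q,h}=\sum_{i\in S}w_i\mathbf g_i+\mathbf e,\qquad w_i=p_ie^{-\theta_i}\ge e^{-\Theta},$$
where $\mathbf e$ is the sampling error.

Each cell is decoded by orthogonal matching pursuit. Write $\mathbf\Pi_I$ for the projection onto the orthogonal complement of $\{\mathbf g_i:i\in I\}$, and start with $I=\emptyset$.

1) Set $\mathbf r=\mathbf\Pi_I\mathbf z$. Find the index $j$ of the cell that maximizes $|\mathbf g_j^T\mathbf r|$, breaking ties by index.
2) If $|\mathbf g_j^T\mathbf r|>\zeta\|\mathbf r\|$, add $j$ to $I$ and return to step 1.
3) Otherwise, fit $\mathbf z$ by least squares on $I$, and keep the indices whose coefficients exceed $e^{-\Theta}/2$.

There are at most $b$ selections per cell, so the total cost is $O(N\ln^6M)$.

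*Theorem 3:* Let $\alpha<\alpha^*$. For every $\mathbf p\in\mathcal P_{\alpha d}$, this decoder returns $S_0$ with probability at least $1-e^{-c\ln^2M}$ over the matrix and the snapshots. ♦

*Proof:* See Appendix C. ■

### B. A Converse for Every Matrix

*Theorem 4:* Let $\alpha>\alpha^*$. There is a distribution of $\mathbf p$ on $\mathcal P_{\alpha d}$ under which the probability of success is $O(1/\ln M)$. This holds uniformly over all real $M\times N$ matrices, normalized or not, and all decoders, even when $\sigma=0$. ♦

*Proof:* See Appendix D. ■

These theorems have three consequences.

1) Recovering $\alpha d$ sources, for fixed $0<\alpha<1$, takes
$$L=\kappa^2M^{2+o(1)}\left(N/M^2\right)^{2\ln\frac1{1-\alpha}}$$
snapshots. For example, $N=M^3$, $L=M^4$ and bounded $\kappa$ give $\alpha^*=1-1/e$.

2) Every fraction of $d$ below 1 is attainable with polynomially many snapshots, whereas $d$ itself is not.

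3) The converse also applies to fixed matrices. The exponent $C$ in Theorem 1 must therefore grow at least linearly with $\beta$.

## VI. Conclusion

Supports of order $M^2$ can be recovered from an estimated covariance without logarithmic loss. For a matrix drawn independently of the sources, the limit is exactly (4), and it is attained efficiently. For one matrix serving all supports, we obtained polynomially many snapshots (Theorem 1) and polynomial time (Theorem 2), but not both at once. That combination remains open, as does the optimal snapshot exponent in that setting.

## Appendix

### A. Proof of Lemma 2

Let $\Phi\mathbf x=\sum_ix_i\mathbf g_i\mathbf g_i^T$. With probability $1-o(1)$, we have $M/2\le\|\mathbf g_i\|^2\le2M$ and $(\mathbf g_i^T\mathbf g_j)^2\le M\ln^2M$ for all $i\ne j$. In particular, $\|\Phi\|\le M^a$ for a constant $a$.

Let $H(n)$ be the statement that, for some constant $C$, with probability $1-o(1)$ the inequality in (3) holds for all $n$-sparse vectors. The Gram matrix of $\Phi$ has entries $(\mathbf g_i^T\mathbf g_j)^2$, so Gershgorin's theorem gives $H(2\lceil M^{2/3}\rceil+2)$.

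For $m\le M$ and $r=m(m+1)/2$, we show that $H(2m+2)$ implies $H(\lfloor(1-\gamma)r\rfloor)$. Taking $m=\lceil M^{2/3}\rceil$ then gives $H(2M+2)$, and taking $m=M$ proves the lemma.

Let $C_0$ be the constant in $H(2m+2)$, and put $\xi=M^{-C_0-a-2}$. Let $\mathbf x$ be a unit vector with at most $(1-\gamma)r$ nonzero entries. Suppose first that fewer than $2m+2$ entries have modulus at least $\xi$. The other entries have norm at most $M\xi$, so
$$\|\Phi\mathbf x\|_F\ge M^{-C_0}/2-M^{a+1}\xi\ge M^{-C_0}/4 .$$

For each remaining $\mathbf x$, consider the leading $m\times m$ block of $\Phi\mathbf x$. Its characteristic function at a symmetric matrix $\mathbf X$ has modulus
$$\prod_i\det(\mathbf I+4x_i^2\mathbf X^2)^{-1/4}\le\det(\mathbf I+4\xi^2\mathbf X^2)^{-(m+1)/2}.$$
By Weyl's integration formula [18], Lebesgue measure on symmetric matrices induces the measure $c_m\prod_{j<k}|t_j-t_k|\,d\mathbf t$ on their eigenvalues, where
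$$c_m=\frac{(2\pi)^{r/2}}{2^{m/2}\,m!\prod_{j\le m}\Gamma(j/2)}\le(2\pi)^{r/2}.$$
Since $\prod_{j<k}|t_j-t_k|\le\prod_j(1+t_j^2)^{(m-1)/2}$, we get $\int\det(\mathbf I+\mathbf X^2)^{-(m+1)/2}d\mathbf X\le c_m\pi^m$. Fourier inversion now bounds the density of the block by $\xi^{-r}$. Hence $\Pr(\|\Phi\mathbf x\|_F\le\delta)\le(2\delta/\xi)^r$.

These vectors lie in at most $N^r$ coordinate subspaces of dimension at most $(1-\gamma)r$. Lemma 1, with a larger $a$, completes the proof. ■

### B. Proof of Lemma 3

Given $V$ and $\mathbf x$, define a vector $\mathbf w$ indexed by all nodes. At a node of depth $s\le t$, its entry is $\eta^s$ times the sum of $x_\omega$ over the nodes of $V$ at or below that node. Its deeper entries vanish. Then $\|\mathbf w\|\ge\eta^t\|\mathbf x\|$, and for fixed $V$ these vectors form a subspace of dimension $|V|$.

Let $\mathbf w^h$ be the part of $\mathbf w$ on tree $h$, and let $\mathbf G$ have columns $\mathbf g_\omega$. The sum in the lemma equals
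$$\Phi\mathbf w=\sum_h\mathbf u_h(\mathbf G\mathbf w^h)^T .$$
It suffices to show $\|\mathbf\Pi_E\Phi\mathbf w\|_F\ge M^{-C_1}$ for unit $\mathbf w$. There are polynomially many nodes. So, with probability $1-o(1)$, the maps $\Phi$, $\mathbf G$ and $[\mathbf u_h]_h$ have norm at most $M^a$ for a constant $a$.

A standard Gaussian vector in $\mathbb R^m$ has norm at most $\delta$ with probability at most $\delta^m$. Apply Lemma 1 twice, with $r=m$ and $\gamma=1/2$. With probability $1-o(1)$:

- any $m/2$ of the $\mathbf u_h$ have least singular value at least $M^{-C_0}$;
- $\|\mathbf G\mathbf w^h\|\ge M^{-C_0}\|\mathbf w^h\|$ for every $\mathbf w^h$ arising from an admissible pair.

By the first property, any $m/4$ of the vectors $\mathbf\Pi_E\mathbf u_h$, $h\notin E$, also have least singular value at least $M^{-C_0}$.

Call a tree *heavy* if $\|\mathbf w^h\|\ge\xi:=M^{-2C_0-a-2}$. The other trees together carry norm at most $M\xi$. If at most $m/4$ trees are heavy, the two properties give
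$$\|\mathbf\Pi_E\Phi\mathbf w\|_F\ge M^{-2C_0}/2-M^{a+1}\xi\ge M^{-2C_0}/4 .$$

For the remaining $\mathbf w$, condition on vectors $\mathbf u_h$ with the first property, and fix $E$ and $t$. The $m$ columns of $\mathbf\Pi_E\Phi\mathbf w$ are independent Gaussian vectors with covariance $\sum_h\|\mathbf w^h\|^2\mathbf\Pi_E\mathbf u_h\mathbf u_h^T\mathbf\Pi_E$. This matrix has $m/4$ eigenvalues that are at least $\xi^2M^{-2C_0}$. Therefore
$$\Pr(\|\mathbf\Pi_E\Phi\mathbf w\|_F\le\delta)\le(\delta M^{C_0}/\xi)^{m^2/4}.$$
Apply Lemma 1 with $r=m^2/4$ and $\gamma=1/2$. Its failure probability $M^{-m^2/4}$ allows a union over the $M^{O(m)}$ choices of $(E,t)$. Only the number and dimension of the subspaces entered the argument, so no constant depends on $\eta$. ■

### C. Proof of Theorem 3

We analyze the first $M-1$ rows as originally drawn. They agree with the actual matrix when all $\|\mathbf g_i\|\le2\sqrt b$. This event, and each event below, fails with probability at most $e^{-c\ln^2M}$, which permits a union over cells. Fix a cell, and let $\mathbf G_I$ have columns $\mathbf g_i$, $i\in I$.

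*1) The amplitude profile.* We claim that, for all $t>0$,
$$\#\{i\in S:w_i>t\}+\frac{2\ell}{t^2}\sum_{i\in S:\,w_i\le t}w_i^2\le qb. \tag{5}$$
For a source assigned to the cell, let $\theta^*=\max(0,\ln(p_i/t))$. Its expected contributions to the two terms are at most $(1-e^{-\theta^*/\ell})/\alpha_1$ and $e^{-\theta^*/\ell}/\alpha_1$. The left side of (5) is thus a sum of independent variables in $[0,2\ell]$, with mean at most $(\alpha/\alpha_1+o(1))b$. By Chernoff's bound, it exceeds $\frac12(q+\alpha/\alpha_1)b$ with probability at most $e^{-cb/\ell}$.

Apply this on a geometric grid of ratio $1+1/\ln M$ covering $[e^{-\Theta}/2,\kappa]$. For $t\le t'$, the left side at $t$ is at most $(t'/t)^2$ times its value at $t'$. It is constant below the grid and nonincreasing above it. This proves (5).

Define
$$O_t=\{i\in S:w_i>t\},\qquad W_t=\{i\in S:t/b^2\le w_i\le t\},\qquad b_t=b-|O_t| .$$
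By (5), $|S|\le qb$, so $b_t\ge(1-q)b$. Also, each interval $(t/e,t]$ contains $O(b/\ell)$ amplitudes, so $|W_t|=O(b\ln b/\ell)=o(b)$.

*2) The sampling error.* Each of the first $M-1$ rows meets at most $2M$ cells, so $R_{jj}\le3\kappa bM$ for these rows. Fact (F1) with $u=\ln M/\sqrt L$ gives $\|\mathbf e\|\le M^{1+\nu-\lambda/2+o(1)}$. Since $\alpha_1<\alpha^*$, it follows that $\|\mathbf e\|\le e^{-\Theta}/b$.

*3) Conditioning.* Put $f_0=\lceil\ln M\rceil$ and $f_1=\lceil b/\sqrt{\ln M}\rceil$. Condition on the cell assignments and the $\theta_i$. Consider all $t\in\{w_i:i\in S\}$, all sets $F$ of at most $f_0$ inactive indices, and all sets $E\subseteq\{i\in S:w_i<t/b^2\}$ of size at most $f_1$. There are $\exp(O(b\ln b/\sqrt{\ln M}))$ choices. Fact (F2) with $u=\sqrt b/\ln^{1/8}M$ shows that, for all of them:

- the singular values of $\mathbf G_{S\cup F}$ lie in $[c_0\sqrt b,2\sqrt b]$, where $c_0=(1-\sqrt q)/2$;
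- the singular values of $\mathbf\Pi_{O_t}\mathbf G_{W_t\cup E\cup F}$ are $(1+o(1))\sqrt{b_t}$.

*4) Fewer than $f_0$ inactive indices are selected.* The inactive columns are independent of $\mathbf z$ and of the active columns. Fix a candidate sequence $j_1,\dots,j_{f_0}$ for the first inactive selections. Until $j_s$ is selected, the run agrees with the run restricted to $S\cup\{j_1,\dots,j_{s-1}\}$. That restricted run has at most $b$ nonzero residuals and does not depend on column $j_s$.

Given the earlier columns, $j_s$ belongs to the cell and passes the test against one of these residuals with probability at most $2be^{-\zeta^2/2}/n_c$. Summing over sequences gives
$$\big(2bNe^{-\ell/q'}/n_c\big)^{f_0}\le e^{-c\ln^2M}.$$

*5) Few sources are selected early.* At a step where some source is unselected, let $t$ be the largest unselected amplitude. Steps 2–4 give $\|\mathbf r\|\ge c_0\sqrt b\,t-\|\mathbf e\|\ge t$. With $\tilde{\mathbf r}=\mathbf\Pi_I\sum_{i\in S:\,w_i\ge t/b^2}w_i\mathbf g_i$, they also give
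$$\|\mathbf r-\tilde{\mathbf r}\|\le3t/b\le3\|\mathbf r\|/b. \tag{6}$$
Call the selection of $j\in S$ *early* if $w_j<t/b^2$. By (6), it implies $|\mathbf g_j^T\tilde{\mathbf r}|>\frac\zeta2\|\tilde{\mathbf r}\|$.

Fix an entire sequence of selections with fewer than $f_0$ inactive indices. There are at most $(N+1)^{f_0}(b+1)^b=e^{O(b\ln b)}$ such sequences. The sequence and the amplitudes determine which steps are early.

Since $t$ never increases, the vector $\mathbf g_j$ at an early step is independent of all the vectors that define $\tilde{\mathbf r}$ at this and earlier steps, and of all earlier selections. The implied inequality thus has conditional probability at most $2e^{-\ell/4}$. So $f_1$ early selections occur with probability at most $e^{O(b\ln b)}(2e^{-\ell/4})^{f_1}\le e^{-b}$.

*6) The pursuit does not stop while a source remains.* Let $t$ be as in step 5, and put $U=W_t\setminus I$. Any selected source below $t/b^2$ was selected early. Hence $O_t\subseteq I\subseteq O_t\cup W_t\cup E\cup F$ for sets $E,F$ as in step 3.

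Let $\mathbf H=\mathbf\Pi_I\mathbf G_U$. The matrix $\mathbf H^T\mathbf H$ is a Schur complement of the Gram matrix of $\mathbf\Pi_{O_t}\mathbf G_{W_t\cup E\cup F}$, so its eigenvalues are $(1+o(1))b_t$. Moreover $\tilde{\mathbf r}=\mathbf H\mathbf w_U$. Put $\mathbf x=\mathbf G_U^T\mathbf r/b_t=\mathbf H^T\mathbf r/b_t$. By (6), there is a positive $\delta=o(1)$ with
$$\|\mathbf x-\mathbf w_U\|\le\delta\|\mathbf w_U\|,\qquad\|\mathbf r\|^2\le(1+\delta)b_t\|\mathbf w_U\|^2 .$$

Let $s=\min\{t,\|\mathbf x\|_\infty/(1-\sqrt\delta)\}$. Every $i\in U$ with $w_i>s$ has $|x_i-w_i|\ge\sqrt\delta\,w_i$. These indices therefore carry at most a fraction $\delta$ of $\|\mathbf w_U\|^2$. Applying (5) at $s\le t$,
$$(1-\delta)\|\mathbf w_U\|^2\le\frac{s^2}{2\ell}(qb-|O_t|)\le\frac{qb_ts^2}{2\ell}.$$
Consequently
$$\max_{i\in U}\frac{(\mathbf g_i^T\mathbf r)^2}{\|\mathbf r\|^2}=\frac{b_t^2\|\mathbf x\|_\infty^2}{\|\mathbf r\|^2}\ge(1-o(1))\frac{2\ell}q>\zeta^2,$$
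and the pursuit continues.

It ends with $I=S\cup F$. The final least squares error is at most $\|\mathbf e\|/(c_0\sqrt b)<e^{-\Theta}/2$, so thresholding returns $S$. ■

### D. Proof of Theorem 4

We may assume $\alpha\le1$. We allow randomized decoders, which can add noise themselves, so we may also assume $\sigma=0$. Put $\Lambda=\ln M$ and $\epsilon=L^{-1/2}$.

Choose disjoint sets $J,S$ uniformly, with $|J|=\lceil d/\Lambda\rceil$ and $|J|+|S|=\lfloor\alpha d\rfloor$. The powers equal $\kappa$ on $J$, and are independent and uniform in $[1,2]$ on $S$. Reveal $J$ to the decoder.

*1) Whitening.* Let $B$ consist of the $i\in S$ for which $\mathbf a_i\mathbf a_i^T\preceq(\Lambda^3/M)\mathbf A_J\mathbf A_J^T$ fails. For a uniformly chosen $i\in S$, consider the leverage
$$h_i=\mathbf a_i^T(\mathbf A_J\mathbf A_J^T+\mathbf a_i\mathbf a_i^T)^\dagger\mathbf a_i .$$
The leverages of the columns in $J\cup\{i\}$ sum to at most $M$. Exchangeability gives $\mathbb Eh_i\le M/(|J|+1)\le2\Lambda/M$. Also $(1-h_i)\mathbf a_i\mathbf a_i^T\preceq h_i\mathbf A_J\mathbf A_J^T$, so $i\in B$ implies $h_i>\Lambda^3/(2M)$. Two applications of Markov's inequality give $\Pr(|B|>d/\Lambda)\le4/\Lambda$. Fix $J$, and call $S$ *regular* if $|B|\le d/\Lambda$.

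Let $\mathbf Q_0=\kappa\mathbf A_J\mathbf A_J^T+\mathbf A_B\mathbf A_B^T$, let $\mathbf\Pi$ project onto its kernel, and put $\mathbf Q=\mathbf Q_0+\mathbf\Pi$. All active columns lie in the range of $\mathbf Q_0$. Thus a snapshot is distributed as $\mathbf Q_0^{1/2}\mathbf y'$, where $\mathbf y'$ is centered Gaussian with covariance
$$\mathbf\Sigma(\mathbf p)=\mathbf\Sigma_0+\sum_{i\in S}p_i\mathbf v_i\succeq\mathbf I .$$
Here $\mathbf v_i=\mathbf Q^{-1/2}\mathbf a_i\mathbf a_i^T\mathbf Q^{-1/2}$ for all $i\le N$, and $\mathbf\Sigma_0=\mathbf\Pi+\kappa\sum_{i\in J}\mathbf v_i$. These objects depend only on $J$ and $B$. From now on, identify symmetric matrices isometrically with vectors in $\mathbb R^d$. For $i\in S\setminus B$ we have $\|\mathbf v_i\|\le\Lambda^3/(\kappa M)$.

*2) Choosing a scale.* Let $\tau_\theta=e^{-\theta}\Lambda^4/(\kappa M)$, and define $\Theta_*$ by $\tau_{\Theta_*}=\epsilon$. Then $1-e^{-\Theta_*/\ell}\to\alpha^*$. For $T\subseteq S$ and $0\le\theta\le\Theta_*$, put
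$$\mathbf C_T(\theta)=\tau_\theta^2\mathbf I_d+\sum_{i\in T}\mathbf v_i\mathbf v_i^T,\qquad r_T(\theta)=\sum_{i\in T}\mathbf v_i^T\mathbf C_T^{-1}\mathbf v_i=d-\tau_\theta^2\operatorname{tr}\mathbf C_T^{-1}.$$
The effective rank $r_T(\theta)$ is nondecreasing in both $T$ and $\theta$. For regular $S$, we have $r_S(0)\le|B|+d/\Lambda^2\le2d/\Lambda$. Define
$$\psi(\theta)=\tfrac12\ln\frac{\det\mathbf C_S(\theta)}{\det\mathbf C_S(\Theta_*)},\qquad\text{so that}\quad\psi'=-(d-r_S).$$

Let $\rho=\min_\theta(\ell r_S+\psi)$ and $u=\rho-\psi$. Then $u\le\ell r_S$. This gives $u'\le d-u/\ell$ and $u(0)\le Cd$. Integrating,
$$\rho=u(\Theta_*)\le d\ell(1-e^{-\Theta_*/\ell})+Cd .$$
Round a minimizer down to an integer $\theta$. This does not increase $r_S$, and it increases $\psi$ by at most $d$.

*3) Labeling the support.* At this $\theta$, choose $T\subseteq S$ to maximize $\Lambda^{-|T|}\det\mathbf C_T$. Adding or removing one index, the matrix determinant lemma gives
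$$\mathbf v_i^T\mathbf C_T^{-1}\mathbf v_i\le\Lambda\quad(i\in S),\qquad\mathbf v_i^T\mathbf C_T^{-1}\mathbf v_i\ge1-1/\Lambda\quad(i\in T). \tag{7}$$
Summing the second inequality yields $|T|\le r_S(\theta)+d/\Lambda$. Hence
$$\ell|T|+\tfrac12\ln\frac{\det\mathbf C_T(\theta)}{\det\mathbf C_S(\Theta_*)}\le(\alpha^*+o(1))d\ell. \tag{8}$$

Give $S$ the label $(B,\theta,T)$. With $\mathbb B$ the unit ball of $\mathbb R^d$, the label determines the convex body
$$\Omega=\mathbf\Sigma_0+2d\operatorname{conv}\big(\{\mathbf 0\}\cup\{\mathbf v_i:i\le N,\ \mathbf v_i^T\mathbf C_T^{-1}\mathbf v_i\le\Lambda\}\big)+\epsilon\sqrt d\,\mathbb B .$$
Urysohn's inequality [19] implies that a convex body $\mathcal K\subset\mathbb R^d$ has volume at most $(Cw/d)^d$, where $w=\mathbb E\sup_{\mathbf x\in\mathcal K}\mathbf g^T\mathbf x$ for a standard Gaussian $\mathbf g$. For $\mathcal K=\mathbf C_T^{-1/2}(\Omega-\mathbf\Sigma_0)$, we have $w\le2d\sqrt{2\Lambda\ln(N+1)}+d=O(d\Lambda)$. Therefore
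$$\operatorname{vol}\Omega\le(C\Lambda)^d\det\mathbf C_T(\theta)^{1/2}. \tag{9}$$

*4) Supports sharing a label.* Let $\varphi_S(\mathbf\Sigma)$ be the probability that the decoder returns $J\cup S$ when given $\mathbf Q_0^{1/2}\mathbf y'[l]$, with independent $\mathbf y'[l]\sim\mathcal N(\mathbf 0,\mathbf\Sigma)$. Set it to zero unless $\mathbf\Sigma\succ\mathbf 0$. Within one label, $\sum_S\varphi_S\le1$.

Let $\mathbf U$ be uniform on $\epsilon\sqrt d\,\mathbb B$, independent of $\mathbf p$. Since $\lambda>2$, we have $\epsilon\sqrt d\le1/4$. For $\mathbf\Sigma\succeq\mathbf I$, put $\mathbf\Delta=(\mathbf\Sigma+\mathbf U)^{-1/2}\mathbf U(\mathbf\Sigma+\mathbf U)^{-1/2}$. Then $\|\mathbf\Delta\|_F\le\frac43\epsilon\sqrt d$. The likelihood ratio of $\mathbf\Sigma$ to $\mathbf\Sigma+\mathbf U$ for $L$ snapshots has second moment $\det(\mathbf I-\mathbf\Delta^2)^{-L/2}\le e^{2d}$ under the latter. By the Cauchy-Schwarz inequality,
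$$\varphi_S(\mathbf\Sigma)^2\le e^{2d}\varphi_S(\mathbf\Sigma+\mathbf U).$$

The density of $\mathbf p_S$ is at most $C^d$ times the standard Gaussian density. The density of $\mathbf U$ is at most $C^d$ times that of $\mathcal N(\mathbf 0,\epsilon^2\mathbf I_d)$. Hence $\mathbf\Sigma(\mathbf p)+\mathbf U$ has density at most $C^d\det\mathbf C_S(\Theta_*)^{-1/2}$. By (7), it takes values in $\Omega$. The success probability $P_S=\mathbb E\varphi_S(\mathbf\Sigma(\mathbf p))$ therefore satisfies
$$P_S^2\le C^d\det\mathbf C_S(\Theta_*)^{-1/2}\int_\Omega\varphi_S .$$
By (8) and (9), the sum of $P_S^2$ over one label is at most $\exp\big((\alpha^*+o(1))d\ell-\ell|T|\big)$.

*5) Summing over labels.* There are $e^{O(d)}$ choices of $(B,\theta)$, and $\sum_Te^{-\ell|T|}\le(1+d/N)^N\le e^d$. Thus
$$\sum_{S\text{ regular}}P_S^2\le e^{(\alpha^*+o(1))d\ell}.$$
There are at least $e^{(\alpha-o(1))d\ell}$ equally likely sets $S$. Applying Cauchy-Schwarz and averaging over $J$, the probability of success is at most
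$$4/\Lambda+\exp\big(-\tfrac12(\alpha-\alpha^*-o(1))d\ell\big).$$
None of these estimates depends on $\mathbf A$ or on the decoder. ■
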